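\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hy}{\mathbb{H}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}

\title{Geodesic Laplacian Kernels in Variable Curvature:\\ The Critical Bandwidth $(n-5)/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On hyperbolic space the geodesic Laplacian kernel $e^{-\lambda d}$ is positive definite for every $\lambda>0$. We determine how much of this survives when the curvature is only almost constant, with no decay of the perturbation at infinity. In dimension $n$ there is a sharp transition at $\lambda=(n-5)/2$. Above this value the kernel is positive definite on every complete simply connected manifold whose curvature is close enough to $-1$. Below it, if such a manifold covers a closed one, positive definiteness for a single $\lambda$ forces the curvature to be constant. Conditional negative definiteness of the hyperbolic distance is stable under perturbation exactly when $n\le 4$. When $n\ge6$ it singles out constant curvature among all nearby periodic metrics.
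\end{abstract}

\section{Introduction}

A kernel method on a curved data space needs a positive definite (PD) kernel, and the simplest candidates are the functions $\exp(-\lambda d^q)$ of the geodesic distance $d$. Feragen, Lauze and Hauberg~\cite{flh} proved that the Gaussian choice $q=2$ is PD for all $\lambda>0$ only on flat spaces. They also observed that the \emph{geodesic Laplacian kernel}
\begin{equation}\label{eq:kernel}
k(x,y)=e^{-\lambda d(x,y)},\qquad \lambda>0,
\end{equation}
tolerates some curvature. It is PD for all values of the bandwidth parameter $\lambda$ exactly when $d$ is conditionally negative definite (CND), as it is on spheres and hyperbolic spaces.

This leaves open whether the kernel works because of the symmetry of those spaces, or whether it can cope with curvature that varies. In dimension $n\ge3$, the only complete Riemannian manifolds with CND distance that we know from the literature are the Euclidean spaces, the spheres, and the real and complex hyperbolic spaces~\cite{fh}. We settle the question near real hyperbolic space, where the answer turns out to depend on the dimension (Table~\ref{tab:overview}).
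\begin{itemize}
\item For $\lambda>(n-5)/2$, the kernel~\eqref{eq:kernel} \emph{stays PD} under every sufficiently small perturbation of the curvature (Theorem~\ref{thm:above}).
\item For $\lambda<(n-5)/2$, \emph{every} sufficiently small periodic perturbation with non-constant curvature \emph{destroys} positive definiteness (Theorem~\ref{thm:below}).
\item The distance stays CND under all small perturbations \emph{if and only if $n\le4$} (Theorem~\ref{thm:cnd}).
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c}
 & $n\le4$ & $n=5$ & $n\ge6$, covering a closed manifold\\ \hline
Kernel is PD for & all $\lambda>0$ & $\lambda\ge\delta$ & $\lambda\ge (n-5)/2+\delta$\\
Kernel is not PD for & no $\lambda$ & some $\lambda$, in some cases & all $\lambda\le(n-5)/2-\delta$\\
Distance is CND & always & not always & never
\end{tabular}
\caption{The Laplacian kernel when the curvature is close to $-1$ but not constant. The margin $\delta$ tends to $0$ with the size of the perturbation.}
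\label{tab:overview}
\end{table}

{\bf Outline.} Sec.~\ref{sec:main} states the theorems and explains where the threshold comes from. Sec.~\ref{sec:proofs} collects the preliminaries and gives the proofs. Examples and earlier work are treated in Sec.~\ref{sec:related}, and the remaining questions in Sec.~\ref{sec:discussion}.

\section{Main results and their consequences}\label{sec:main}

We measure closeness to hyperbolic space $\Hy^n$ through the curvature tensor $R$.

\begin{defn}
A complete, simply connected Riemannian manifold $X$ is \emph{$\eps$-pinched} if its sectional curvatures lie in $[-(1+\eps)^2,-1]$ and $|\nabla^lR|\le\eps$ everywhere for $1\le l\le1/\eps$.
\end{defn}

The curvature conditions are local. Such a manifold need not have any symmetry, its curvature need not converge at infinity, and it need not be bi-Lipschitz to $\Hy^n$.

\subsection{Main results}

The first theorem says that {\bf above $(n-5)/2$, positive definiteness is stable}.

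\begin{thm}\label{thm:above}
For $n\ge2$ and $\delta>0$ there is $\eps>0$ such that, on every $\eps$-pinched $n$-manifold, $e^{-\lambda d}$ is PD for all $\lambda>0$ with $\lambda\ge\frac{n-5}{2}+\delta$.
\end{thm}

The second says that {\bf below $(n-5)/2$, positive definiteness is rigid}.

\begin{thm}\label{thm:below}
For $n\ge6$ and $\delta>0$ there is $\eps>0$ with the following property. Let $X$ be an $\eps$-pinched $n$-manifold which is the universal cover of a closed Riemannian manifold. If $e^{-\lambda d}$ is PD on $X$ for one $\lambda$ with $0<\lambda\le\frac{n-5}{2}-\delta$, then $X$ has constant curvature.
\end{thm}

Here $\eps$ does not depend on the closed manifold. In dimension $n\ge6$ the infimum of the admissible $\lambda$ is therefore discontinuous. It is $0$ in constant curvature, but it tends to $(n-5)/2$ along every sequence of such covers with non-constant curvature and $\eps\to0$.

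The third theorem concerns all bandwidths at once.

\begin{thm}\label{thm:cnd}
\begin{itemize}
\item[i)] If $2\le n\le4$ and $\eps$ is small enough, then every $\eps$-pinched $n$-manifold has CND distance.
\item[ii)] If $n\ge5$, then for every $\eps>0$ there is a homogeneous $\eps$-pinched $n$-manifold whose distance is not CND.
\item[iii)] If $n\ge6$ and $\eps\le\eps(n)$, then an $\eps$-pinched cover of a closed $n$-manifold has CND distance if and only if its curvature is constant.
\end{itemize}
\end{thm}

{\bf Consequences.} A metric space indexes L\'evy's Brownian motion exactly when its distance is CND, so Theorem~\ref{thm:cnd} is also an existence and non-existence theorem for that random field. On the manifolds in part i), the square root metric embeds isometrically in a Hilbert space, and $\exp(-\lambda d^q)$ is PD for all $\lambda>0$ and $0<q\le1$~\cite{schoenberg}.

{\bf Why $(n-5)/2$?} A kernel that decays faster than $e^{-(n-1)d/2}$ is bounded on $L^2(\Hy^n)$, and strict positivity of such a kernel can be checked on large balls. We differentiate $e^{-\lambda d}$ along the geodesics issuing from a point at infinity. This loses no information about positivity, and it improves the decay to $e^{-(\lambda+2)d}$. The threshold is the solution of $\lambda+2=(n-1)/2$. Below it, the term of order $e^{-(\lambda+2)d}$ can be made to dominate. That term detects whether horospheres expand at different rates in different directions, and such anisotropy contributes with a \emph{negative} sign. It is absent only in constant curvature.

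\section{Proofs of main results}\label{sec:proofs}

Throughout, $X$ is an $\eps$-pinched $n$-manifold and
\[
\rho=\tfrac{n-1}{2},\qquad s=\rho+1=\tfrac{n+1}2,\qquad b=1+\eps\le1.1 .
\]
The critical value is $\rho-2$. The parameter $\lambda$ stays in $[0,\lambda_1]$, where $\lambda_1=2(\rho+\delta)$. Unless stated otherwise, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $n$ and $\delta$. A function is \emph{uniformly smooth} if, for each $m$, its derivatives of orders $1,\dots,m$ exist and are bounded independently of $X$ once $\eps$ is small enough in terms of $m$. Each proof uses finitely many derivatives.

\subsection{Kernels}

A symmetric kernel $k$ is PD if $\sum c_ic_l\,k(x_i,x_l)\ge0$ for all finite families of points and real coefficients. The distance is CND if $\sum c_ic_l\,d(x_i,x_l)\le0$ whenever $\sum c_i=0$. Products of PD kernels are PD, and $d$ is CND if and only if $e^{-\lambda d}$ is PD for all $\lambda>0$~\cite{schoenberg}.

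A \emph{density} is a smooth, compactly supported signed measure. We write $\langle kf,h\rangle=\iint k(x,y)\,df(x)\,dh(y)$. A continuous kernel is PD if and only if $\langle kf,f\rangle\ge0$ for all densities $f$.

\begin{lem}\label{lem:sobolev}
Let $\kappa(x,y,z)$ vanish for $(x,y)$ outside a fixed compact subset of $\R^n\times\R^n$. Suppose that it is either independent of $z$, or positively homogeneous of degree $1$, $2$ or $3$ in $z\in\R^n$. There is $m=m(n)$ such that $k(x,y)=\kappa(x,y,x-y)$ satisfies
\[
|\langle kf,h\rangle|\le C\,\|\kappa\|_{C^m(\{|z|=1\})}\,\|f\|_{H^{-s}}\|h\|_{H^{-s}},
\]
where $C$ depends on the compact set.
\end{lem}

\begin{proof}
Expand $\kappa$ in a Fourier series in $(x,y)$ on a large torus. Then $k$ is a sum of terms $\varphi(x)e^{ia\cdot x}\,\kappa_{aa'}(x-y)\,\varphi(y)e^{ia'\cdot y}$. Here $\varphi$ is a fixed cutoff, and $\kappa_{aa'}$ is a fixed cutoff times a constant or a homogeneous function of degree at least $1$. A dyadic decomposition around $z=0$ bounds the Fourier transform of $\kappa_{aa'}$ by a constant times $(1+|\zeta|)^{-n-1}$. For large $m$ this constant is $O(\|\kappa\|_{C^m})$ times any prescribed negative power of $1+|a|+|a'|$. Since $2s=n+1$, and multiplication by $\varphi e^{ia\cdot x}$ has norm $O((1+|a|)^s)$ on $H^{-s}$, the terms can be summed.
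\end{proof}

In a chart of $X$, Taylor's formula gives $d(x,y)^2=\sum \gamma_{il}(x,y)z_iz_l$, where $z=x-y$ and $(\gamma_{il})$ is smooth and positive definite near the diagonal. So near the diagonal,
\begin{equation}\label{eq:klambda}
k_\lambda:=\frac{e^{-\lambda d}-1}{\lambda}=-d\,\frac{\sinh\lambda d}{\lambda d}+\frac{\cosh\lambda d-1}{\lambda}
\end{equation}
is a kernel of degree $1$ plus a smooth kernel. Both depend continuously on the smooth function $d^2$, uniformly in $\lambda$.

\subsection{Curvature}

Fix a point $\omega$ at infinity and a Busemann function $\tau$ that increases away from $\omega$. We call $\tau$ the \emph{depth}. Let $V=\nabla\tau$, with flow $\Phi_t$, and let $N=\{\tau=0\}$. The flow identifies $X$ with $N\times\R$, with metric $g=d\tau^2+g_\tau$ and $V=\partial_\tau$. Hessian comparison~\cite{hih} gives $g-d\tau^2\le\operatorname{Hess}\tau\le b\,(g-d\tau^2)$, and therefore
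\begin{equation}\label{eq:expand}
e^{2(t-t')}g_{t'}\le g_t\le e^{2b(t-t')}g_{t'}\qquad(t\ge t').
\end{equation}
Write $d_t$ for the distance of $g_t$ on $N$. By~\eqref{eq:expand}, two points of depth $t$ at bounded distance in $X$ are at bounded $d_t$-distance.

For $x\ne y$, define $\alpha,\beta\in[0,\pi]$ and $h,h'\ge0$ by
\[
\cos\alpha=V_xd,\quad \cos\beta=V_yd,\quad h=\tfrac12\big(d+\tau(x)-\tau(y)\big),\quad h'=\tfrac12\big(d+\tau(y)-\tau(x)\big).
\]
Thus $\alpha$ and $\beta$ are the angles of the triangle $xy\omega$ at $x$ and $y$. In $\Hy^2$ one has $\sin^2(\alpha/2)=(e^{\tau(y)-\tau(x)}-e^{-d})/(e^d-e^{-d})$. Comparing angles and inscribed points in the $CAT(-1)$ space $X$~\cite{bh}, and letting the third vertex tend to $\omega$, we get
\begin{equation}\label{eq:angles}
\sin(\alpha/2)\le e^{-h},\qquad \sin(\beta/2)\le e^{-h'},\qquad d(\Phi_{-h}x,\Phi_{-h'}y)\le C .
\end{equation}
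If $\perp$ denotes the component normal to the geodesic $xy$, Rauch's comparison theorem gives
\begin{equation}\label{eq:rauch}
|\nabla_x\nabla_yd\,(v,w)|\le|v^\perp||w^\perp|/\sinh d .
\end{equation}

\begin{lem}\label{lem:smooth}
\begin{itemize}
\item[i)] The function $d$ is uniformly smooth on $\{d\ge1\}$, and $\tau$ is uniformly smooth on $X$.
\item[ii)] Let $X_i$ be $\eps_i$-pinched with $\eps_i\to0$, and let $o_i\in N_i$. Parametrize $X_i=N_i\times\R$ using the exponential map of $N_i$ at $o_i$. Then the metrics and the squared distances converge, with all derivatives on compact sets, to those of $\Hy^n=(\R^{n-1}\times\R,\;d\tau^2+e^{2\tau}|d\xi|^2)$.
\end{itemize}
\end{lem}

\begin{proof}
By the Jacobi equation, on a ball of fixed radius the metric in normal coordinates converges smoothly to the hyperbolic one as $\eps\to0$. Balls are convex, so the same holds for $d^2$.

i) We may therefore assume $d(x,y)\ge10$. Cut the geodesic $xy$ into equal pieces of length $a\in[1,2]$. At each interior division point take the exponential image of the normal space, with coordinates $w_l\in\R^{n-1}$ given by a parallel frame. Let $\mathcal L(x',y',w)$ be the length of the broken geodesic from $x'$ through $w_1,w_2,\dots$ to $y'$.

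Each component of $\partial_w\mathcal L$ involves only three consecutive points. Hence $\partial_w\mathcal L$ is uniformly smooth for the $\ell^\infty$ norm on a ball of fixed radius about $(x,y,0)$, and it vanishes at the center. Its $w$-derivative there is block tridiagonal. As $\eps\to0$ the blocks approach their hyperbolic values, which are $2\coth a$ on the diagonal and $-1/\sinh a$ beside it. By diagonal dominance the inverse is uniformly bounded on $\ell^\infty$.

The implicit function theorem now gives a uniformly smooth critical point $w(x',y')$. The corresponding broken geodesic has no corners, so it is the geodesic $x'y'$. Thus $\nabla_{x'}d(x',y')$ is the gradient of $d(\cdot,w_1)$ at $x'$, evaluated with $w_1=w_1(x',y')$, and this is uniformly smooth. The same holds in $y'$. The bounds pass to the limit that defines $\tau$.

ii) Choose normal coordinates at $o_i$ in which $V_i(o_i)$ is a fixed vector. By i), every subsequence of $\tau_i$ has a smoothly convergent subsequence. The limit satisfies $\operatorname{Hess}e^\tau=e^\tau g$, so it is determined by its value and gradient at the origin, and it is a Busemann function of $\Hy^n$. Hence the horospheres and the flows converge as well.
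\end{proof}

We use Lemma~\ref{lem:smooth} together with the standard \emph{interpolation inequality}. If a uniformly smooth function is $O(\eta)$ on a unit ball, with $\eta\le1$, then for any fixed $\theta<1$ its derivatives of any fixed order are $O(\eta^\theta)$ at the center.

Finally, choose a maximal $1$-separated set $\{x_i\}\subset X$ and a uniformly smooth partition of unity $\psi_i$ subordinate to the balls $B(x_i,2)$. Put
\[
\|f\|_{-\sigma}^2=\sum_i\|\psi_if\|^2_{H^{-\sigma}(\R^n)},
\]
where the $i$-th term is computed in normal coordinates at $x_i$. Other uniformly smooth partitions and charts give uniformly equivalent norms. On $\Hy^n$, the norm $\|(1-\Delta)^{-\sigma/2}f\|_{L^2}$ is also equivalent to it~\cite[Ch.~7]{triebel}.

\subsection{Differentiating the kernel}

Let $P=V+\lambda$. Its transpose on densities $f(\xi,\tau)\,d\xi\,d\tau$ is $P^*=\lambda-\partial_\tau$. For $\lambda\ge0$ define
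\begin{equation}\label{eq:G}
G_\lambda=e^{-\lambda d}\big(\lambda(1-\cos\alpha)(1-\cos\beta)-V_xV_yd\big),\qquad Q_\lambda(f)=\langle G_\lambda f,f\rangle .
\end{equation}
For $\lambda>0$ we have $G_\lambda=\lambda^{-1}P_xP_ye^{-\lambda d}=P_xP_yk_\lambda+\lambda$. This also holds in the sense of distributions, because $n\ge2$. Since $h+h'=d$, the bounds \eqref{eq:angles} and~\eqref{eq:rauch} give
\begin{equation}\label{eq:decay}
|G_\lambda|\le C\,(1+1/d)\,e^{-(\lambda+2)d}\le C/d .
\end{equation}

\begin{lem}\label{lem:reduce}
For $\lambda>0$, the kernel $e^{-\lambda d}$ is PD if and only if $Q_\lambda(f)\ge0$ for all densities $f$.
\end{lem}

\begin{proof}
One direction follows from $\lambda Q_\lambda(f)=\langle e^{-\lambda d}P^*f,P^*f\rangle$. For the other, let $\mu$ be a density and put $f=\int_0^Le^{-\lambda t}(\Phi_{-t})_*\mu\,dt$. Then $P^*f=\mu-e^{-\lambda L}(\Phi_{-L})_*\mu$, which tends to $\mu$ in total variation as $L\to\infty$. The kernel is bounded, so $\langle e^{-\lambda d}\mu,\mu\rangle\ge0$.
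\end{proof}

If $n\ge3$, the inequality $Q_\lambda\ge0$ extends from densities to finite sums of measures $a(\xi)\,d\xi\otimes\delta_t$ with $a$ bounded and compactly supported. Indeed, on compact sets $|G_\lambda|$ is at most a constant times $1/d_0(\xi,\eta)$, which is locally integrable on $N\times N$. So we may mollify and use dominated convergence.

\subsection{Above the critical bandwidth: Proof of Theorem~\ref{thm:above}}

In this subsection $0<\lambda\le\lambda_1$ and $\lambda+2\ge\rho+\delta$. We prove a lower bound for $Q_\lambda$ first on $\Hy^n$, then on large balls of $X$, and then on all of $X$.

\begin{lem}\label{lem:model}
On $\Hy^n$ we have $Q_\lambda(f)\ge c\,\big(\|f\|_{-s}^2+\|P^*f\|_{-s}^2\big)$ for every density $f$.
\end{lem}

\begin{proof}
Write $\mu=P^*f$ and $u=2\cosh d$.

\emph{Step 1: a positive expansion.} We have $e^{-d}=u^{-1}\mathcal C(u^{-2})$, where $\mathcal C$ is the generating function of the Catalan numbers. Lagrange inversion gives the uniformly convergent series
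\[
e^{-\lambda d}=u^{-\lambda}+\lambda\sum_{k\ge1}c_k\,u^{-\lambda-2k},\qquad c_k=\frac{\Gamma(\lambda+2k)}{k!\,\Gamma(\lambda+k+1)}\ge c\,4^kk^{-3/2}.
\]
For $x=(\xi,\tau)$ and $y=(\eta,\tau')$, put $v=e^{-\tau}$ and $w=e^{-\tau'}$. Then $u=(v^2+w^2+|\xi-\eta|^2)/(vw)$, and for $\sigma>0$
\[
u^{-\sigma}=\frac1{\Gamma(\sigma)}\int_0^\infty a^{\sigma-1}\,\big(v^\sigma e^{-av^2}\big)\big(w^\sigma e^{-aw^2}\big)\,e^{-a|\xi-\eta|^2}\,da .
\]
This shows that $u^{-\sigma}$ is PD. Since $P(v^\lambda e^{-av^2})=2a\,v^{\lambda+2}e^{-av^2}$, it also shows that $P_xP_yu^{-\lambda}=4\lambda(\lambda+1)u^{-\lambda-2}$. Hence
\begin{equation}\label{eq:split}
Q_\lambda(f)=4(\lambda+1)\langle u^{-\lambda-2}f,f\rangle+\sum_{k\ge1}c_k\langle u^{-\lambda-2k}\mu,\mu\rangle ,
\end{equation}
and every term is nonnegative.

\emph{Step 2: spectral bounds.} Write the spectrum of $-\Delta$ as $\rho^2+\nu^2$. For $\sigma>\rho$, the kernel $u^{-\sigma}$ acts on $L^2(\Hy^n)$ as the spectral multiplier given by its spherical transform~\cite{helgason}. Integrating against the eigenfunction $w^{\rho+i\nu}$, first in $\eta$ and then in $w$, we find that this is
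\[
F_\sigma(\nu)=\frac{\pi^\rho}{2\,\Gamma(\sigma)}\Big|\Gamma\Big(\frac{\sigma-\rho+i\nu}2\Big)\Big|^2>0 .
\]
Stirling's formula and the identity $|\Gamma(a+iy)|^2=\Gamma(a)^2\prod_{l\ge0}(1+y^2/(a+l)^2)^{-1}$ give $F_{\lambda+2k}(\nu)\ge c\,4^{-k}k^{-n/2}$ for $k\ge n+\nu^2$. Summing over these $k$ gives $\sum_{k\ge n} c_kF_{\lambda+2k}(\nu)\ge c\,(1+\nu^2)^{-s}$. Moreover, $F_{\lambda+2}$ is bounded below on bounded sets of $\nu$, uniformly in $\lambda$. So~\eqref{eq:split} implies, for every $\theta>0$,
\begin{equation}\label{eq:spectral}
\|\mu\|_{-s}^2\le C\,Q_\lambda(f),\qquad \|f\|_{-s-1}^2\le\theta\|f\|_{-s}^2+C_\theta\,Q_\lambda(f).
\end{equation}

\emph{Step 3: high frequencies of $f$.} By~\eqref{eq:spectral} it suffices to prove
\begin{equation}\label{eq:radial}
\|f\|_{-s}^2\le C\big(\|\mu\|_{-s}^2+\|f\|_{-s-1}^2\big).
\end{equation}
Fix $\varphi\in C_c^\infty(\R)$ equal to $1$ on $[-1,1]$. Put $f_r(\xi,\tau)=\varphi(\tau)f(\xi,\tau+r)$, and define $\mu_r$ in the same way. The isometry $(\xi,\tau)\mapsto(e^r\xi,\tau-r)$ moves depth $r$ to depth $0$, where the coordinates are uniformly smooth charts. With $A=1+\nu^2+e^{-2r}|\zeta|^2$ and Euclidean Fourier transforms, this gives
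\[
\|f\|_{-\sigma}^2\asymp\iiint e^{-2\rho r}A^{-\sigma}|\hat f_r(\zeta,\nu)|^2\,d\zeta\,d\nu\,dr .
\]
Now $\partial_r\hat f_r=\lambda\hat f_r-\hat\mu_r$ and $s-\rho=1$. Integrating the $r$-derivative of $e^{-2\rho r}A^{-s}|\hat f_r|^2$ over all variables therefore yields
\[
\iiint e^{-2\rho r}A^{-s}\Big[\Big(1+\lambda-s\,\frac{1+\nu^2}{A}\Big)|\hat f_r|^2-\operatorname{Re}\hat f_r\overline{\hat\mu_r}\Big]=0 .
\]
Here $i\nu\hat f_r$ is the Fourier transform of $\varphi'(\tau)f(\xi,\tau+r)+\lambda f_r-\mu_r$. Hence
\[
\|f\|_{-s}^2\le C\big(\|f\|_{-s-1}^2+\|\mu\|_{-s-1}^2+\|f\|_{-s}\|\mu\|_{-s}\big),
\]
which implies~\eqref{eq:radial}.
\end{proof}

\begin{lem}\label{lem:local}
There is $c>0$ with the following property. For every $L$ there is $\eps>0$ such that $Q_\lambda(f)\ge c\|f\|_{-s}^2$ for all densities $f$ supported in a ball of radius $L$ in an $\eps$-pinched manifold.
\end{lem}

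\begin{proof}
Add a constant to $\tau$ so that the center of the ball lies on $N$, and use the coordinates of Lemma~\ref{lem:smooth}~ii). In them $\mu=P^*f$ is the same density for $X$ and for $\Hy^n$. So the two values of $Q_\lambda(f)$ differ by $\langle(k_\lambda^X-k_\lambda^{\Hy})\mu,\mu\rangle$. By~\eqref{eq:klambda} and Lemma~\ref{lem:sobolev}, this is $o(1)\|\mu\|_{-s}^2$ as $\eps\to0$ with $L$ fixed, uniformly in $\lambda$. Lemma~\ref{lem:model} absorbs it. For small $\eps$ the two metrics are close in $C^m$ near the ball, so the two norms $\|f\|_{-s}$ agree up to a factor independent of $L$.
\end{proof}

\begin{lem}\label{lem:partition}
For large $L$ there is a smooth map $\chi$ from $X$ to the unit sphere of $L^2(X)$ whose derivatives of each fixed positive order are $O(L^{-1/2})$. For every $o\in X$, the function $\chi_o(x)=\chi(x)(o)$ is smooth and supported in $B(o,L+4)$.
\end{lem}

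\begin{proof}
The map $z\mapsto \theta_z=(1-d(z,\cdot))_+$ is uniformly Lipschitz from $X$ to $L^2(X)$. Put $a(x)=\int_0^L\theta_{\Phi_{-t}x}\,dt$. The integrand is nonnegative, so $\|a(x)\|^2\ge cL$. If $d(x,y)\le2$ and $t_0=\tau(y)-\tau(x)$, then~\eqref{eq:expand} gives $d(\Phi_{-t}x,\Phi_{-t-t_0}y)\le Ce^{-t}$ for $t\ge0$. Hence $\|a(x)-a(y)\|\le C$. Since $\sum\psi_i=1$, the map $\tilde a(x)=\sum_i\psi_i(x)a(x_i)$ has derivatives bounded independently of $L$, and $\|\tilde a(x)\|\ge c\sqrt L-C$. Take $\chi=\tilde a/\|\tilde a\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:above}]
Let $E(x,y)=1-\langle\chi(x),\chi(y)\rangle=\frac12\|\chi(x)-\chi(y)\|^2$. Then
\begin{equation}\label{eq:ims}
Q_\lambda(f)=\int_XQ_\lambda(\chi_of)\,do+\langle EG_\lambda f,f\rangle .
\end{equation}

\emph{The main term.} Multiplication by the Hilbert-space-valued function $\chi$ is bounded on $H^s$ in each chart, uniformly in $L$. Since $f=\int\chi_o\cdot(\chi_of)\,do$, duality gives $\|f\|_{-s}^2\le C\int\|\chi_of\|_{-s}^2\,do$. By Lemma~\ref{lem:local}, the first term of~\eqref{eq:ims} is at least $c\|f\|_{-s}^2$ when $\eps\le\eps(L)$, with $c$ independent of $L$.

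\emph{The error term.} The function $E$ and its derivatives are $O((1+d)^2/L)$, and $E$ vanishes to second order on the diagonal. Near the diagonal, $G_\lambda=P_xP_yk_\lambda+\lambda$ is a smooth kernel plus kernels of degrees $-1,0,1$. So there $EG_\lambda$ is a sum of kernels as in Lemma~\ref{lem:sobolev}, with norms $O(1/L)$. Away from the diagonal, \eqref{eq:decay} and interpolation bound the derivatives of $G_\lambda$ by $Ce^{-(\rho+3\delta/4)d}$. With $\gamma=\rho+\delta/2$, Lemma~\ref{lem:sobolev} gives
\[
|\langle EG_\lambda f,f\rangle|\le\frac CL\sum_{i,l}e^{-\gamma d(x_i,x_l)}\,\|\psi_if\|_{H^{-s}}\|\psi_lf\|_{H^{-s}} .
\]
We apply Schur's test to the matrix $e^{-\gamma d(x_i,x_l)}$, with weights $e^{-\rho\tau(x_l)}$. Fix $x=x_i$, and sort the points $y=x_l$ by the integer parts $m,m'$ of $h,h'$. By~\eqref{eq:angles}, each class lies in the ball of radius $m'+C$ about $\Phi_{-m}x$. By volume comparison it has at most $Ce^{2\rho bm'}$ elements. Since $d=h+h'$ and $\tau(y)-\tau(x)=h'-h$,
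\[
\sum_le^{-\gamma d(x,x_l)-\rho(\tau(x_l)-\tau(x))}\le C\sum_{m,m'\ge0}e^{-\delta m/2}\,e^{-(\delta/2-2\rho\eps)m'}\le C
\]
for small $\eps$. So the error term is at most $(C/L)\|f\|_{-s}^2$ in absolute value.

Choose first $L$ large and then $\eps$ small. Then $Q_\lambda\ge0$, and $e^{-\lambda d}$ is PD by Lemma~\ref{lem:reduce}. Finally, every $\lambda>\lambda_1$ is an integer multiple of a number in $[\lambda_1/2,\lambda_1]$, and products of PD kernels are PD.
\end{proof}

\subsection{Below the critical bandwidth: Proof of Theorem~\ref{thm:below}}

We now test $Q_\lambda$ on measures at great depth. For $\xi\ne\eta$ in $N$, let $j=j(\xi,\eta)$ be the unique depth with $d_j(\xi,\eta)=1$. For $x=(\xi,t)$ and $y=(\eta,t')$, put
\[
D=d(x,y)-t-t',\qquad p=\partial_\xi D,\qquad p'=\partial_\eta D,\qquad S=\partial_\xi\partial_\eta D .
\]
Thus $p,p'$ are covectors on $N$, and $S$ is a bilinear form on $T_\xi N\times T_\eta N$. If $t,t'\ge j$, then
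\begin{equation}\label{eq:junction}
D=-2j+O(1).
\end{equation}
The upper bound comes from a path that crosses at depth $j$. For the lower bound, the points $\Phi_{-h}x$ and $\Phi_{-h'}y$ in~\eqref{eq:angles} both have depth $-D/2$. So $d_{-D/2}(\xi,\eta)\le C$, and $-D/2\le j+C$ by~\eqref{eq:expand}.

\begin{lem}\label{lem:asympt}
Let $\eps$ be small and $t,t'\in[r,r+1]$. As $r\to\infty$, the quantities $D,p,p',S$ converge. Measured in $g_j$, the errors are $O(e^{-(r-j)/2})$ for $r\ge j+C_0$, where $C_0$ is a constant. Using the limit values, define for symmetric contravariant $2$-tensors $T$ at $\xi$ and $T'$ at $\eta$
\[
B(T,T')=e^{-\lambda D}\Big(\tfrac\lambda4\,T(p,p)\,T'(p',p')-S(Tp,T'p')\Big).
\]
Then for $r\ge j+C_0$,
\begin{equation}\label{eq:asympt}
e^{\lambda(t+t')}G_\lambda(x,y)=B(g_t^{-1},g_{t'}^{-1})+O\big(e^{2\lambda j-\frac92(r-j)}\big).
\end{equation}
If $\ell=d_0(\xi,\eta)\le1$, then $1\le e^j\le1/\ell$ and
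\begin{equation}\label{eq:Bbound}
|B(T,T')|\le C\,\ell^{-2\lambda-4b}\,|T|_{g_0}|T'|_{g_0}.
\end{equation}
\end{lem}

\begin{proof}
Assume first that $j=0$, so that $d=2r+O(1)$ by~\eqref{eq:junction}. Let $F=1-\cos\alpha=-\partial_tD$. On the unit ball about $(x,y)$, \eqref{eq:angles} and~\eqref{eq:rauch} give $F=O(e^{-2r})$ and $\nabla_yF=O(e^{-3r})$. By interpolation, $\nabla_xF=O(e^{-1.9r})$ and $\nabla_x\nabla_yF=O(e^{-2.9r})$.

A $g_0$-unit vector has length $O(e^{br})$ at depths $t$ and $t'$, and $b\le1.1$. So the $t$-derivatives of $D,p,p',S$ are $O(e^{-r/2})$ in $g_0$. The same holds for the $t'$-derivatives. Integrating within the strip $|t-t'|\le1$ proves the convergence and its rate. The limits are $O(1)$, by Lemma~\ref{lem:smooth} applied at $r=C_0$.

The distance satisfies the eikonal equations
\[
(\partial_td)^2+g_t^{-1}(p,p)=1,\qquad(\partial_{t'}d)^2+g_{t'}^{-1}(p',p')=1 .
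\]
The first of them, its $t'$-derivative and the $\xi$-derivative of the second give the exact identities
\[
1-\cos\alpha=\frac{g_t^{-1}(p,p)}{1+\cos\alpha},\qquad \partial_t\partial_{t'}d=\frac{S(g_t^{-1}p,\;g_{t'}^{-1}p')}{\cos\alpha\cos\beta}.
\]
There is a similar identity for $1-\cos\beta$. Insert these into~\eqref{eq:G}. Since $|g_t^{-1}|_{g_0}$ and $|g_{t'}^{-1}|_{g_0}$ are $O(e^{-2r})$, replacing $D,p,p',S,\alpha,\beta$ by their limits costs $O(e^{-9r/2})$. This is~\eqref{eq:asympt} for $j=0$.

For general $j$, apply this case to $\tau-j$. We obtain~\eqref{eq:asympt} and $|B(T,T')|\le Ce^{2\lambda j}|T|_{g_j}|T'|_{g_j}$. The last claims now follow from~\eqref{eq:expand}.
\end{proof}

Let $U\subset N$ be a $g_0$-ball of radius $1/2$. From now on, volume, traces and Hilbert--Schmidt norms refer to $g_0$. Call a bounded measurable tensor field $T$ on $U$ \emph{admissible} if
\begin{equation}\label{eq:adm}
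\iint_{U\times U}\phi(\xi)\phi(\eta)\,B\big(T(\xi),T(\eta)\big)\,d\xi\,d\eta\ge0\qquad\text{for all }\phi\in L^\infty(U).
\end{equation}
If $2\lambda+4b<n-1$, then $B$ is integrable by~\eqref{eq:Bbound}. Product functions span a dense subspace of $L^1(U\times U)$. So the integral in~\eqref{eq:adm} is continuous under bounded weak$^*$ convergence of $T$ together with $L^1$ convergence of $B$.

\begin{lem}\label{lem:adm}
Suppose that $Q_\lambda\ge0$ and $\kappa:=2\lambda+4b<n-1$, and fix $t_0\in(0,1]$. For a sequence $r\to\infty$, let
\[
T_r=a_r\,g_r^{-1}+a_r'\,g_{r+t_0}^{-1},
\]
where $a_r,a_r'$ are measurable functions on $U$. Suppose that $|T_r|$ and $e^{-2br}(|a_r|+|a_r'|)$ are bounded independently of $r$. Then every weak$^*$ limit of $T_r$ is admissible.
\end{lem}

\begin{proof}
In this proof constants may depend on the assumed bounds. Apply $Q_\lambda$ to
\[
\phi\,a_re^{\lambda r}\,d\xi\otimes\delta_r+\phi\,a'_re^{\lambda(r+t_0)}\,d\xi\otimes\delta_{r+t_0}.
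\]
The result has the form $\iint\phi(\xi)\phi(\eta)H_r(\xi,\eta)\,d\xi\,d\eta$ and is nonnegative. If $r\ge j+C_0$, then~\eqref{eq:asympt} and $4b\le4.4$ give
\[
|H_r-B(T_r,T_r)|\le Ce^{4br+2\lambda j-\frac92(r-j)}\le C\ell^{-\kappa}e^{-(r-j)/10}.
\]
If $r<j+C_0$, then $e^r\ell\le C$. By~\eqref{eq:expand}, the points involved are at distance at least $\min(1,e^{r-1}\ell)$. So~\eqref{eq:decay} gives $|H_r|\le Ce^{\kappa r}/(e^r\ell)\le C\ell^{-\kappa}$, and $|B(T_r,T_r)|\le C\ell^{-\kappa}$ by~\eqref{eq:Bbound}. As $\ell^{-\kappa}$ is integrable on $U\times U$, dominated convergence shows that $H_r-B(T_r,T_r)\to0$ in $L^1$. This gives~\eqref{eq:adm} in the limit.
\end{proof}

The next lemma supplies the negative sign.

\begin{lem}\label{lem:negative}
On $\Hy^n$, for $0\le\lambda<\rho-2$, every admissible traceless field vanishes almost everywhere.
\end{lem}

\begin{proof}
Here the limit of $D$ is $2\log|z|$, where $z=\xi-\eta\in\R^{n-1}$. So $B$ depends only on $z$, is homogeneous of degree $-2\lambda-4$, and is locally integrable. Suppose the field has a Lebesgue point with value $T\ne0$. Rescaling about that point shows that the constant field $T$ satisfies~\eqref{eq:adm} on every ball. Hence
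\[
W(z)=B(T,T)=4(\lambda+4)\,(z\cdot Tz)^2|z|^{-2\lambda-8}-8\,|Tz|^2|z|^{-2\lambda-6}
\]
is a positive definite distribution. By the Bochner--Schwartz theorem, $\hat W\ge0$.

For a symmetric matrix $Z$ write $\Delta_Z=\sum Z_{il}\partial_i\partial_l$. Let $\Psi(u)=u^{-\lambda}/(\lambda(\lambda+1))$, or $\Psi(u)=-\log u$ if $\lambda=0$, so that $\Psi''(u)=u^{-\lambda-2}$. Since $T$ is traceless,
\begin{align*}
\Delta_T^2\,\Psi(|z|^2)&=16\,(z\cdot Tz)^2\,\Psi''''+32\,|Tz|^2\,\Psi'''+8\,|T|^2\,\Psi'',\\
\tfrac1{\lambda+1}\Delta_{T^2}|z|^{-2\lambda-2}&=4(\lambda+2)\,|Tz|^2|z|^{-2\lambda-6}-2\,|T|^2|z|^{-2\lambda-4}.
\end{align*}
It follows that
\[
(\lambda+2)(\lambda+3)\,W=\frac{\lambda+4}4\,\Delta_T^2\,\Psi(|z|^2)+\frac2{\lambda+1}\,\Delta_{T^2}|z|^{-2\lambda-2}-2(\lambda+2)\,|T|^2|z|^{-2\lambda-4}.
\]
This holds as distributions, because $2\lambda+4<n-1$. All three terms have Fourier transforms that are smooth away from $0$. The transforms of $|z|^{-2\lambda-2}$ and $|z|^{-2\lambda-4}$ are strictly positive.

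As $T$ is traceless, there is $\zeta\ne0$ with $\zeta\cdot T\zeta=0$. At $\zeta$ the transform of the first term vanishes. That of the second is $-|T\zeta|^2$ times a positive number, and that of the third is strictly negative. So $\hat W(\zeta)<0$, a contradiction.
\end{proof}

We need one classical fact from dynamics. Suppose that $X$ covers a closed manifold $M$, and that $\vartheta$ is a continuous function on the unit tangent bundle $SM$ with Liouville mean $1$. Then
\begin{equation}\label{eq:equi}
\vartheta_r(\xi):=\vartheta\big(V(\xi,r)\big)\longrightarrow1\quad\text{weak$^*$ in $L^\infty(U)$ as }r\to\infty .
\end{equation}
This is the equidistribution of expanding horospheres. It follows, by thickening $U$ along weak stable leaves, from the mixing of the geodesic flow and the absolute continuity of its stable foliation~\cite{anosov}.

\begin{proof}[Proof of Theorem~\ref{thm:below}]
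Suppose the theorem fails. Then there are $\eps_i$-pinched covers $X_i$ of closed manifolds, with $\eps_i\to0$ and non-constant curvature, and there are $\lambda_i\in(0,\rho-2-\delta]$ with $Q_{\lambda_i}\ge0$. We may assume that $\lambda_i\to\lambda$ and $2\lambda_i+4b_i\le n-1-\delta$. In the coordinates of Lemma~\ref{lem:smooth}~ii), $U$ is a fixed ball. Choose orthonormal frames $Z_1,\dots,Z_m$ of the traceless symmetric tensors over $U$ that converge uniformly to a constant frame as $i\to\infty$.

\emph{Step 1: a traceless admissible field on each $X_i$.} Fix $i$ and drop it from the notation. For $v\in SM$, let $A(v)$ be the shape operator of the horosphere with outer normal $v$. It is continuous in $v$~\cite{hih} and satisfies $A'+A^2+R(\cdot,v)v=0$ along geodesics. If $A(v)$ were scalar for all $v$, then $R(\cdot,v)v$ would be scalar on $v^\perp$ for all $v$, and the curvature would be constant by Schur's lemma. So some $A(v_0)$ is not scalar.

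We have $\partial_tg_t=2g_t(A\,\cdot,\cdot)$. Hence there are $t_0\in(0,1]$, a neighborhood $\Omega$ of $v_0$ and $c_M>0$ such that
\[
|a\,g_r^{-1}+a'g_{r+t_0}^{-1}|_{g_r}\ge c_M\,(|a|+|a'|)\qquad\text{for all }a,a'\in\R,\text{ whenever }V(\xi,r)\in\Omega .
\]
At such a point $\xi$, choose $a,a'$ measurably so that $Y_r=a\,g_r^{-1}+a'g_{r+t_0}^{-1}$ has $g_0$-trace $0$ and $g_0$-norm $1$. By~\eqref{eq:expand}, $|a|+|a'|\le e^{2br}/c_M$. Put $Y_r=0$ at all other points. Let $\vartheta\ge0$ be continuous, supported in $\Omega$ and of mean $1$.

Since $\sum_l|\langle Y_r,Z_l\rangle|\ge|Y_r|$, there is an index $l$ with $\int\vartheta_r|\langle Y_r,Z_l\rangle|\ge\frac1m\int\vartheta_r$ along a sequence $r\to\infty$. Change the sign of $Y_r$ pointwise so that $\langle Y_r,Z_l\rangle\ge0$. Let $T$ be a weak$^*$ limit of $\vartheta_rY_r$ along this sequence. It is traceless, and it is admissible by Lemma~\ref{lem:adm}. By~\eqref{eq:equi},
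\begin{equation}\label{eq:nontrivial}
|T|\le1\quad\text{a.e.},\qquad\int_U\langle T,Z_l\rangle\ge\frac{\operatorname{vol}(U)}m .
\end{equation}
The constant $c_M$ does not appear in~\eqref{eq:nontrivial}.

\emph{Step 2: the limit $i\to\infty$.} Call these fields $T_i$. After passing to a subsequence, $l$ is fixed and $T_i$ converges weak$^*$ to a bounded traceless field $T_\infty$. It is nonzero by~\eqref{eq:nontrivial}.

Fix $\xi\ne\eta$. At each fixed depth, $D,p,p',S$ converge to their hyperbolic values by Lemma~\ref{lem:smooth}~ii). The convergence in Lemma~\ref{lem:asympt} is uniform in $i$. So the kernels $B$ of $(X_i,\lambda_i)$ converge pointwise to that of $(\Hy^n,\lambda)$. By~\eqref{eq:Bbound} they are dominated by $C|\xi-\eta|^{-(n-1-\delta)}$, so they converge in $L^1$. Thus $T_\infty$ is admissible on $\Hy^n$, which contradicts Lemma~\ref{lem:negative}.
\end{proof}

\subsection{All bandwidths: Proof of Theorem~\ref{thm:cnd}}

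\begin{proof}[Proof of Theorem~\ref{thm:cnd}]
Part i) is Theorem~\ref{thm:above} with $\delta=1/2$. Part iii) follows from Theorem~\ref{thm:below} with $\delta=1/4$, since the distance of $\Hy^n$ is CND (see~\cite{fh}, or Step~1 of Lemma~\ref{lem:model}).

For ii), let $b>1$ and let $X_b$ be $\R^{n-1}\times\R$ with the metric
\begin{equation}\label{eq:Xb}
d\tau^2+e^{2\tau}d\xi_1^2+e^{2b\tau}\big(d\xi_2^2+\dots+d\xi_{n-1}^2\big).
\end{equation}
Translations in $\xi$ and the dilations $(\xi_1,\xi',\tau)\mapsto(e^r\xi_1,e^{br}\xi',\tau-r)$ are isometries, so $X_b$ is homogeneous. The curvature operator is diagonal, with entries among $-1,-b,-b^2$. In the invariant frame each $\nabla^lR$ with $l\ge1$ is polynomial in $b$ and vanishes at $b=1$. So $X_b$ is $\eps$-pinched when $b$ is close to $1$. The coordinate $\tau$ is a Busemann function.

Suppose that $d$ is CND. Then $Q_\lambda\ge0$ for all $\lambda>0$, and so $Q_0\ge0$. Testing on $e^{2r}\mathbf 1_{[0,1]^{n-1}}d\xi\otimes\delta_r$ gives
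\begin{equation}\label{eq:test}
\int e^{4r}G_0\big((z,r),(0,r)\big)\,\prod_i(1-|z_i|)_+\,dz\ge0 .
\end{equation}
As $r\to\infty$, $e^{2r}g_r^{-1}\to\partial_1\otimes\partial_1$. The limit of $D$ is a function of $z=\xi-\eta$, and it is $C^2$ away from $0$ by Lemma~\ref{lem:asympt}. By~\eqref{eq:asympt}, $e^{4r}G_0$ converges pointwise to $-(\partial_1D)^2\,\partial_1^2D$.

We may pass to the limit in~\eqref{eq:test}. The set $\{z:j\ge J\}$ is an ellipsoid of volume $Ce^{-\kappa J}$, where $\kappa=1+(n-2)b>4$. So $e^{4j}$ is locally integrable. Where $r\ge j+C_0$, we have $e^{4r}|G_0|\le Ce^{4j}$ by~\eqref{eq:decay} and~\eqref{eq:junction}. A dilation maps the remaining set onto a fixed ellipsoid at depth $0$, so it contributes $O(e^{(4-\kappa)r})$, which tends to $0$.

The maps $\xi_1\mapsto\theta\xi_1$ with $|\theta|\le1$ do not increase distances. Hence $z_1\partial_1D\ge0$. For $z'\ne0$, integration by parts in $z_1$ gives
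\[
-\int(\partial_1D)^2\,\partial_1^2D\;(1-|z_1|)_+\,dz_1=-\frac13\int_{-1}^1|\partial_1D|^3\,dz_1 .
\]
So the limit of~\eqref{eq:test} forces $\partial_1D=0$ on $(-1,1)^{n-1}\setminus\{0\}$. But $D(z_1,0)=2\log|z_1|+O(1)$ by~\eqref{eq:junction}, a contradiction.
\end{proof}

\section{Implications for specific manifolds and related work}\label{sec:related}

\begin{ex}[Perturbed hyperbolic metrics]
Let $g$ be a metric on $\Hy^n$ whose difference from the hyperbolic metric is uniformly small in $C^m$, for a large enough $m$. After rescaling it is $\eps$-pinched. So for $n\le4$ its Laplacian kernel is PD at every bandwidth, even though the perturbation may extend over the whole space.
\end{ex}

\begin{ex}[Normal distributions]
Consider the normal distributions on $\R^k$ with arbitrary mean and covariance $\operatorname{diag}(\sigma^2,\sigma^{2b},\dots,\sigma^{2b})$, where $\sigma>0$ varies and $b$ is fixed. With $\tau=-\log\sigma$ and rescaled means, the Fisher information metric is a constant multiple of~\eqref{eq:Xb}, with $n=k+1$. For $b=1$ it is hyperbolic, like the univariate family listed in~\cite{flh}. For every $b>1$ close enough to $1$, the Fisher distance is CND if $k\le3$ and is not CND if $k\ge4$.
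\end{ex}

\begin{ex}[Covers of closed manifolds]
Take a closed hyperbolic $9$-manifold, and perturb its metric inside one small ball so that the curvature is no longer constant. If the perturbation is small enough, the Laplacian kernel on the universal cover is PD for all $\lambda\ge2.01$ and for no $\lambda\in(0,1.99]$. Making the perturbation smaller does not restore any of the lost bandwidths.
\end{ex}

\subsection{Relation to previous work}

Faraut and Harzallah~\cite{fh} showed that the real and complex hyperbolic distances are CND, and that the quaternionic one is not. Morozova and Chentsov~\cite{mc} treated simply connected surfaces of nonpositive curvature, so the case $n=2$ of our results is theirs. Their integral-geometric method is special to surfaces. Aurzada and Helmer~\cite{ah} record the existence of L\'evy fields on general manifolds of higher dimension as an open problem. For the Laplacian kernel, the published obstructions known to us use closed geodesics, product structure or symmetric spaces~\cite{fh,hkm,kokkendorff,venet}. They do not apply to the manifolds considered here.

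Feragen and Hauberg~\cite{open} asked for which individual bandwidths geodesic exponential kernels are PD. Da Costa et al.~\cite{dacosta} study this for Gaussian kernels on symmetric spaces. Li~\cite{li} proves that geodesic Mat\'ern kernels on positive definite matrices have a critical length-scale, and bounds it. Theorems~\ref{thm:above} and~\ref{thm:below} locate such a transition in an infinite-dimensional family of metrics of variable curvature. In another direction, Boyer and Picaud~\cite[Prop.~1.11]{bp} obtain a full complementary series for a hyperbolic group under the hypothesis that the distance is CND. Theorem~\ref{thm:cnd} decides this hypothesis for $\eps$-pinched covers in every dimension except five.

Several of our tools are borrowed. The positivity of $(\cosh d)^{-\sigma}$ is classical~\cite{fh}, and its spherical transform is used for kernel methods in~\cite{dacosta}. Identity~\eqref{eq:ims} is a form of the IMS localization formula~\cite{cfks}. Averaging along rays, as in Lemma~\ref{lem:partition}, is the usual proof that hyperbolic spaces have Yu's property~A~\cite{yu}. Estimate~\eqref{eq:radial} is an elementary case of the radial point estimates of Melrose~\cite{melrose}.

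\section{Discussion and outlook}\label{sec:discussion}

In dimension at most four, the Laplacian kernel does not need the symmetry of hyperbolic space: nearly constant curvature is enough. In high dimensions the wide kernels are fragile, and $\lambda$ must be about $(n-5)/2$ or more to be safe against small changes of the metric.

Three limitations should be noted. Our proofs use compactness and give no explicit $\eps$. They do not decide what happens within $\delta$ of the threshold, and in particular which covers of closed $5$-manifolds have CND distance. They also need the curvature to be almost constant. It is natural to ask whether, for $n\ge6$, every closed negatively curved $n$-manifold whose universal cover has CND distance is real or complex hyperbolic. Theorem~\ref{thm:cnd} confirms this near the real hyperbolic metrics.

\end{document}
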